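# Size and Accuracy of Linear Programs for a Mixture of Multinomial Logit and Independent Demand Models

Claude

*Autonomous unpublished manuscript*

Cao, Rusmevichientong and Topaloglu give a linear program with $O(n^2)$ constraints for revenue management with $n$ products when demand mixes the multinomial logit and independent demand models. We determine how much smaller such a program can be. Call a formulation $\epsilon$-accurate if it represents every assortment, captures the sales to the multinomial logit segment exactly, and overstates the served fraction of each product's independent demand by at most $\epsilon$. For preference weights that sum to at most one, we show that the worst-case number of inequalities needed is $n\min\{n,\epsilon^{-2/3}\}$, up to factors polylogarithmic in $n$. The lower bound uses only two distinct preference weights. We also consider linear programs that need only return the exact optimal revenue for every revenue vector. On an explicit instance of polynomial encoding length, they require at least $n(n-2)/48$ inequalities, even if their constraints are tailored to all parameters of the choice model. Thus, the known program has optimal worst-case size up to a constant factor.

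*Keywords:* Assortment optimization, multinomial logit, independent demand, extended formulations.

## 1. Introduction

Choice-based revenue management leads to linear programs (LPs) with one variable for each assortment. For some choice models, these programs can be rewritten in terms of the expected sales of the products. Under the multinomial logit model, $O(n)$ inequalities then suffice for $n$ products, and the same is true under the independent demand model.

Cao et al. (2020) obtain a compact LP for a mixture of the two models. Their LP has a variable for every pair of products. It is much faster than column generation in their experiments, but with 500 products it has about 250,000 variables and takes up to 41 minutes to solve. This raises two questions. Is the quadratic size necessary, and how much can be saved by tolerating a small error in the sales?

**Main Contributions:** We answer both questions in the worst case, the second up to logarithmic factors. Our lower bounds use no complexity assumptions and allow arbitrary auxiliary variables.

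*Lower Bound for Accurate Formulations.* The pair variables determine how often each product can be offered, given the sales to the multinomial logit segment. Suppose that each of these offer probabilities may be overstated by $\epsilon$. We show that $\Omega(nK/\log K)$ inequalities are still necessary, where $K$ is of order $\min\{n,\epsilon^{-2/3}\}$ (Theorem 3.1). In particular, an error of $n^{-3/2}$ saves at most a logarithmic factor. The instance has two distinct preference weights, each with $O(\log n)$ bits.

*Matching Formulation.* For any preference weights that sum to at most one, we attain this accuracy with $O(n\epsilon^{-2/3}\log^2 n)$ inequalities (Theorem 4.3). Placing the total weight of the assortment on a grid would give each product about $1/\epsilon$ constraints. We improve the exponent by using hashing to let distant grid points share constraints.

*Optimality of the Quadratic Size.* A smaller exact LP might conceivably avoid tracking the two segments separately, or exploit the particular independent demand probabilities. We give an instance on which every exact LP, including those of these two kinds, has at least $n(n-2)/48$ inequalities (Theorem 5.1). Its parameters have $O(n^2\log n)$ bits, and the independent demand segment can be arbitrarily small.

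**Related Literature:** Gallego et al. (2015) and Feldman and Topaloglu (2017) give formulations with $O(n)$ inequalities under the general attraction and Markov chain models. The formulation for the mixture is due to Cao et al. (2020), whose manuscript we follow for theorem numbers. We know of no earlier published superlinear lower bound for this model.

We use the connection between LPs and nonnegative matrix factorizations found by Yannakakis (1991). The closest size bounds concern the permutahedron, which needs $\Theta(n\log n)$ inequalities (Goemans 2015), or $\Theta(n^2)$ if the formulation is symmetric (Pashkovich 2014). The matrix in Section 5 has the zero pattern of the permutahedron's slack matrix, so its zeros alone cannot give a quadratic bound. Brugger (2021) shows that the hyperplane separation bound, with the canonical scaling, is trivial for weighted matrices of this kind.

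We instead use the magnitudes of entries in $2\times2$ submatrices. This idea appears in the deficiency graphs of Cartwright and Chan (2012) and is related to the bounds of Shitov (2015) and Fawzi and Parrilo (2016).

The exponent $2/3$ is known from Kolmogorov widths, in the uniform norm, of functions with an integrable second derivative (Gluskin 1974). What we show is that an LP must pay this cost for each product separately, although its slack matrix has rank $O(n)$, and that it can attain this cost with nonnegative factors. Section 3 uses the trace argument for perturbed identity matrices (see Alon 2009). Section 4 uses polynomial hashing in the tradition of Carter and Wegman (1979), the sorting formulation of Goemans (2015), and multiplication of constraints as in Sherali and Adams (1990).

**Organization:** Section 2 defines the formulations that we study. Sections 3 and 4 give the lower and upper bounds for $\epsilon$-accurate formulations. Section 5 gives the quadratic lower bound for exact formulations. Section 6 concludes.

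## 2. Problem Formulation

We write $[k]=\{1,\ldots,k\}$ and $(a)^+=\max\{a,0\}$. Product $i\in N=[n]$ has preference weight $v_i>0$ and independent demand probability $\theta_i>0$. The no-purchase option has weight one, and $\lambda>0$ is the relative size of the independent demand segment. With $V(S)=\sum_{i\in S}v_i$, the scaled purchase probability of product $i$ under assortment $S$ is

$$\phi_i(S)=\mathbf 1(i\in S)\Big(\frac{v_i}{1+V(S)}+\lambda\theta_i\Big).$$

Define $x_0(S)=1/(1+V(S))$, $o_i(S)=\mathbf 1(i\in S)$ and $x_i(S)=o_i(S)\,x_0(S)$. Under a random assortment, let $(\boldsymbol x,\boldsymbol o)$ be the expectations of these quantities. Then $o_i$ is the probability of offering product $i$, and its sales to the two segments are $v_ix_i$ and $\lambda\theta_io_i$. The vector $\boldsymbol x$ lies in

$$\mathcal X=\Big\{\boldsymbol x:\ x_0+\sum_{i\in N}v_ix_i=1,\quad 0\le x_i\le x_0\ \ \forall i\in N\Big\}.$$

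Apart from the resource constraints, the compact LP of Cao et al. (2020) consists of the system

$$\boldsymbol x\in\mathcal X,\qquad 0\le y_{ij}\le x_i,\quad y_{ij}\le x_j,\qquad o_i=x_i+\sum_{j\in N}v_jy_{ij}.\tag{Pair System}$$

Every random assortment gives a solution, so its offer probabilities satisfy

$$o_i\le O_i(\boldsymbol x):=x_i+\sum_{j\in N}v_j\min\{x_i,x_j\}.$$

Conversely, their Recovery formula turns any $\boldsymbol x\in\mathcal X$ into a random assortment with this value of $\boldsymbol x$ and with $o_i=O_i(\boldsymbol x)$ for all $i$.

Let $Q$ be a polyhedron of any dimension, described by linear equations and inequalities. Its *size* is the number of inequalities, including sign constraints. We use two notions of formulation.

An *$\epsilon$-accurate formulation* is a polyhedron $Q$ with an affine map to $(\boldsymbol x,\boldsymbol o)$ such that:

- Each $(\boldsymbol x(S),\boldsymbol o(S))$ is the image of a point of $Q$.
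- The image of every point of $Q$ satisfies $\boldsymbol x\in\mathcal X$ and $0\le o_i\le O_i(\boldsymbol x)+\epsilon$ for all $i$.

Such a formulation can replace the Pair System in the compact LP. The Recovery formula then delivers the planned multinomial logit sales exactly, and falls short of the planned independent demand sales of product $i$ by at most $\epsilon\lambda\theta_i$.

A *revenue formulation* is a polyhedron $Q$ with an affine map $\boldsymbol s$ into $\mathbb R^n$ such that

$$\max_{z\in Q}\ \sum_{i\in N}r_is_i(z)=\max_{S\subseteq N}\ \sum_{i\in N}r_i\phi_i(S)\qquad\forall\,\boldsymbol r\in\mathbb R^n.$$

Equivalently, $\boldsymbol s(Q)$ is the convex hull of the vectors $\boldsymbol\phi(S)$. Both $Q$ and $\boldsymbol s$ may depend on $(\boldsymbol v,\boldsymbol\theta,\lambda)$.

The Pair System has size $3n^2+2n$. It is $0$-accurate, and by Theorem 3.2 of Cao et al. (2020), it is a revenue formulation with $s_i=v_ix_i+\lambda\theta_io_i$.

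We call a matrix with entries $a(k)\,b(l)$, where $a,b\ge0$, a *term*. The next lemma is due to Yannakakis (1991).

**Lemma 2.1 (Factorization)** *Let $Q$ have size $m$, let the affine functions $F_k$ be nonnegative on $Q$, and let $z_l$ be points of $Q$. Then the matrix $(F_k(z_l))$ is a sum of $m+1$ terms. If each $F_k$ vanishes somewhere on $Q$, then $m$ terms suffice.*

*Proof:* By LP duality, on $Q$, each $F_k$ equals its minimum value plus a nonnegative combination of the slacks of the $m$ inequalities. Evaluate this identity at $z_l$. ∎

## 3. Lower Bound for Accurate Formulations

Our instance has $K$ heavy products, which determine the total weight of the assortment, and many light products. We show that each light product needs, on average, nearly $K$ inequalities of its own.

**Theorem 3.1 (Lower Bound)** *Let $K$ be an integer with $2\le K\le n/2$, and let $\epsilon\le K^{-3/2}/180$. Suppose that $K$ products have weight $1/(2K)$ and the others have weight $1/(180n^3)$. Then every $\epsilon$-accurate formulation has size at least*

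$$\frac{nK}{4\lceil128\ln K\rceil}-1.$$

The theorem rests on the following lemma.

**Lemma 3.2 (Hinge Matrices)** *Let $K\ge2$, $\gamma=1/(30\sqrt K)$ and $p=\lceil128\ln K\rceil$. Let $M$ have rows $(i,t)\in[L]\times\{0,\ldots,K+1\}$ and columns $(w,s)\in\{0,1\}^L\times[K]$, with*

$$0\le M(i,t;w,s)-w_i(t-s)^+-(1-w_i)(s-t)^+\le\gamma.\tag{1}$$

*If $M$ is a sum of $m$ terms, then $m>LK/(2p)$.*

*Proof:* Write $M=\sum_{c=1}^m a_c(i,t)\,b_c(w,s)$ and assume that $m\le LK/(2p)$. Call an entry *quiet* if $w_i=\mathbf 1(s\ge t)$. By (1), quiet entries are at most $\gamma$, and all entries are at most $2K$. Expectations are over a uniform $w$, and vector norms are Euclidean.

The idea is to let each term serve $p$ products free of charge, and to show that serving further products would make the quiet entries too large.

*Step 1: One nearly diagonal matrix for each product.* Define

$$\hat b_c(i,s)=\big|\mathbb E[(2w_i-1)\,b_c(w,s)]\big|,\qquad G_i(t,s)=\sum_c a_c(i,t)\,\hat b_c(i,s).$$

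The difference $\mathbb E[b_c(w,s)]-\hat b_c(i,s)$ is the smaller of the two conditional means of $b_c(w,s)$ given $w_i$. Bounding it by the mean at the quiet value of $w_i$ gives $0\le\mathbb E[M(i,t;w,s)]-G_i(t,s)\le\gamma$. By (1), $G_i(t,s)$ is therefore within $\gamma$ of $|t-s|/2$.

Let $\Delta$ be the second difference operator, given by $(\Delta a)(t)=a(t-1)-2a(t)+a(t+1)$ for $t\in[K]$. Its operator norm is at most $4$. We have $\Delta G_i=I+E_i$, where $I$ is the $K\times K$ identity and $E_i$ has entries of absolute value at most $4\gamma$.

*Step 2: Removing the main products of each term.* Let $\alpha_{ci}=\|a_c(i,\cdot)\|$, and let $H_c$ contain the $\min\{p,L\}$ indices $i$ with the largest $\alpha_{ci}$. Let $\Pi_i$ be the orthogonal projection onto the orthogonal complement of $\{\Delta a_c(i,\cdot): i\in H_c\}$.

The ranks of these projections sum to at least $LK-pm$. By the Cauchy–Schwarz inequality for the Frobenius norm, $|\mathrm{tr}(\Pi_iE_i)|\le\sqrt K\cdot4\gamma K$. Thus,

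$$\sum_i\mathrm{tr}(\Pi_i\Delta G_i)\ \ge\ LK-pm-4\gamma LK^{3/2}\ \ge\ \tfrac{11}{30}LK.\tag{2}$$

A term contributes to the left side only if $\alpha_{ci}>0$ for some $i\notin H_c$. From now on, sums over $c$ include only such terms. For each of them, $|H_c|=p$ and $\alpha_c^*:=\min_{i\in H_c}\alpha_{ci}>0$. Put

$$\Omega_c=\sum_i\min\{\alpha_{ci},\alpha^*_c\}^2,\qquad B_c=\sum_s\mathbb E[b_c(w,s)^2].$$

The functions $2w_i-1$ are orthonormal, so $\sum_i\|\hat b_c(i,\cdot)\|^2\le B_c$. Two applications of the Cauchy–Schwarz inequality give

$$\sum_i\mathrm{tr}(\Pi_i\Delta G_i)\le4\sum_c\sum_{i\notin H_c}\alpha_{ci}\|\hat b_c(i,\cdot)\|\le4\sum_c\sqrt{\Omega_cB_c}\le4\Big(m\sum_c\Omega_cB_c\Big)^{1/2}.\tag{3}$$

*Step 3: Charging the remainder to quiet entries.* Fix $c$ and $s$, and let $p'=\Omega_c/(\alpha_c^*)^2\ge p$. Consider

$$Z(w)=\sum_{i:\,\alpha_{ci}>0}\frac{\min\{\alpha_{ci},\alpha_c^*\}^2}{\alpha_{ci}^2}\sum_t a_c(i,t)^2\,\mathbf 1\big((i,t;w,s)\text{ is quiet}\big).$$

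This is a sum of independent variables, and its mean is $\Omega_c/2$. The $i$-th variable lies between $0$ and $\min\{\alpha_{ci},\alpha_c^*\}^2$, so the squared ranges sum to at most $(\alpha_c^*)^2\Omega_c$. Hoeffding's inequality gives $\mathbb P(Z<\Omega_c/4)\le e^{-p'/8}$.

If $Z(w)\ge\Omega_c/4$, then $\Omega_cb_c(w,s)^2$ is at most four times the sum of the squares of the quiet entries of term $c$ in column $(w,s)$. For every $w$, we also have

$$\Omega_cb_c(w,s)^2=p'(\alpha_c^*)^2b_c(w,s)^2\le p'(K+2)(2K)^2\le8p'K^3.$$

We now take expectations and sum over $c$ and $s$. At a quiet entry, the squares of the terms sum to at most $\gamma^2$, because the terms are nonnegative. The expected number of quiet triples $(i,t,s)$ is $L(K+2)K/2\le LK^2$. Lastly, $p'e^{-p'/8}\le pe^{-p/8}\le pK^{-16}$. We obtain

$$\sum_c\Omega_cB_c\le4\gamma^2LK^2+8mpK^{-12}\le\frac{4LK}{900}+\frac{4LK}{2^{12}}\le\frac{5LK}{900}.$$

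Since $m\le LK$, the right side of (3) is at most $\frac{4\sqrt5}{30}LK<\frac{9}{30}LK$, which contradicts (2). ∎

**Proof of Theorem 3.1:**

Let $L=n-K$ and $\epsilon_0=K^{-3/2}/180$. Index the light products by $1,\ldots,L$ and the heavy products by $L+1,\ldots,L+K$. The total weight of the light products is at most $\epsilon_0$, and $V(N)\le1$.

Fix $i\in[L]$ and $t\in\{0,\ldots,K+1\}$. In $O_i(\boldsymbol x)$, bound $\min\{x_i,x_j\}$ by $x_i$ for $j\le L+t$ and by $x_j$ otherwise. It follows that every $\epsilon$-accurate formulation satisfies

$$\Big(1+\epsilon_0+\frac t{2K}\Big)x_i+\frac1{2K}\sum_{j>L+t}x_j+\epsilon_0-o_i\ \ge\ 0.$$

Let $S$ contain the light products indicated by $w$ and the first $s$ heavy products. At $(\boldsymbol x(S),\boldsymbol o(S))$, the left side multiplied by $2K(1+V(S))$ equals

$$w_i(t-s)+(s-t)^++2K\Big[w_i\big(\epsilon_0-V(S\cap[L])\big)+\epsilon_0(1+V(S))\Big].$$

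The first two summands add up to $w_i(t-s)^++(1-w_i)(s-t)^+$. The third lies between $0$ and $6K\epsilon_0=\gamma$, so this matrix satisfies (1). Scaling columns preserves the number of terms. By Lemmas 2.1 and 3.2, the size $m$ satisfies $m+1>LK/(2p)\ge nK/(4p)$. ∎

## 4. Matching Formulation

We build the formulation from two components. The first approximates all the functions $s\mapsto(s-t)^+$ on a grid of $q^3$ points by using only about $q^2$ nonnegative functions.

**Lemma 4.1 (Hashed Hinges)** *Let $q=2^J$ with $J\ge1$. There are at most $(6J+3)q^2$ nonnegative functions $\psi_c$ on $\{0,\ldots,q^3-1\}$ and coefficients $f_{tc},g_{tc}\ge0$ such that, for all $s,t$ in this set,*

$$\sum_c(f_{tc}-g_{tc})\,\psi_c(s)=t-s,\qquad\sum_cg_{tc}\,\psi_c(s)\le(s-t)^++4J+2.$$

*Proof:* The *block* of $s$ is $\lfloor s/q\rfloor$, which we identify with a pair $(\sigma_1,\sigma_2)\in\mathbb F_q^2$. Its *offset* is $s\bmod q$, written as $J$ bits with the most significant first. For $h\in\mathbb F_q$, its *hash* is $\sigma_1h+\sigma_2h^2$, written as $J$ bits in a basis over $\mathbb F_2$.

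A nonconstant polynomial of degree at most two takes each value at most twice. Therefore, for uniform $h$, the hashes of two different blocks agree in their first $k$ bits with probability at most $2^{1-k}$.

Fix $h$. For $k\in[J]$, partition the grid into at most $2q$ *level-$k$ classes* according to the first $k$ hash bits and the first $J-k+1$ offset bits. The level-$(J+1)$ classes are the $q^2$ blocks. For each level-$k$ class, with $\xi=s\bmod2^{k-1}$, multiply its indicator by each of $1$, $\xi$ and $2^{k-1}-1-\xi$. Over all $h$ and $k$, this gives at most $(6J+3)q^2$ functions, which we take as the $\psi_c$.

Fix $t$ as well. Say that $s$ *matches at level $k$* if its first $k$ hash bits and first $J-k$ offset bits agree with those of $t$. For $k=0,\ldots,J$, let

$$X_k(s)=\mathbf 1(s\text{ matches at level }k)\,\big[(t\bmod2^k)-(s\bmod2^k)\big].$$

Set $X_{J+1}(s)=t-s$ and $Y_k=X_k-X_{k-1}$. Since $X_0=0$, we have $\sum_{k=1}^{J+1}Y_k(s)=t-s$.

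On each level-$k$ class, $Y_k$ is affine in $\xi$. Write $Y_k=Y_k'-Y_k''$, where $Y_k'$ and $Y_k''$ linearly interpolate the values of $(Y_k)^+$ and $(-Y_k)^+$ at the two ends of the range of $\xi$. Both are nonnegative combinations of the $\psi_c$. If $Y_k$ does not change sign on the class, then $Y_k''=(-Y_k)^+$ there.

Let $f_{tc}$ and $g_{tc}$ be the coefficients of $\sum_kY_k'$ and $\sum_kY_k''$, averaged over $h$. The equality in the lemma holds by construction. For the inequality, we consider two cases.

*Case 1: $s$ and $t$ are in the same block.* Here $Y_{J+1}$ vanishes on the block. For $k\le J$, a match at level $k-1$ implies a match at level $k$. The function $Y_k$ vanishes on the class of $s$ unless $s$ matches at level $k$ but not at level $k-1$.

This happens for at most one $k$. For that $k$, the $k$-bit residues of $t$ and of any member of the class differ in their leading bit, so $Y_k$ has constant sign on the class. Hence $\sum_kY_k''(s)=(s-t)^+$.

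*Case 2: $s$ and $t$ are in different blocks.* On the block of $s$, the function $Y_{J+1}$ is either constant or equal to $t-s$, so it has constant sign. Thus $Y''_{J+1}(s)\le(s-t)^++|X_J(s)|$, and the average of $|X_J(s)|$ over $h$ is at most $q\cdot2/q=2$.

For $k\le J$, we have $|Y_k|\le2^k$. Moreover, $Y_k$ vanishes on the class of $s$ unless the first $k-1$ hash bits of $s$ and $t$ agree. The average of $Y_k''(s)$ is therefore at most $2^k\cdot2^{2-k}=4$. Summing over $k$ finishes the proof. ∎

The second component is shared by all products. It approximates the weighted sum of the smallest coordinates of $\boldsymbol x$.

**Lemma 4.2 (Weighted Sorting)** *Let $n\ge2$, $V(N)\le1$, $0<\rho\le1/2$ and $D=\lceil\log_2n\rceil$. There are an integer $\Lambda\le1/\rho$ and a linear system of size $O(n\log^2n+\rho^{-1}\log\rho^{-1})$ in $\boldsymbol x\in\mathcal X$, $\ell_0,\ldots,\ell_\Lambda$ and auxiliary variables with the following properties.*

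*(a) For each $S$, there is a solution with $\boldsymbol x=\boldsymbol x(S)$ and $\ell_t\ge x_0\,[(V(S)/\rho-t)^+-D-1]$ for all $t$.*

*(b) For each solution and each $P\subseteq N$, there is an index $t\le V(N\setminus P)/\rho+D+1$ with $\rho\,\ell_t\le\sum_{j\in P}v_jx_j$.*

*Proof:* There is a sorting network on $k$ inputs with $O(k\log k)$ comparators (Ajtai et al. 1983). Following Goemans (2015), relax each comparator by requiring only that its outputs have the same sum as its inputs and that its lower output is at most each input.

Exact sorting in increasing order is feasible. In every feasible solution, the sum of the first $k'$ outputs is at most the sum of any $k'$ inputs. To see this, label the chosen inputs $0$ and the others $1$, and sort the labels. The sum of the variables on wires labeled $0$ never increases.

Write $v_j/\rho=k_j+\sum_{d=1}^D2^{-d}\,\mathbf 1(j\in N_d)+e_j$, with integers $k_j\ge0$, sets $N_d\subseteq N$ and remainders $0\le e_j<2^{-D}$. Start a list with $k_j$ copies of each $x_j$. For each $d$, pass $(x_j)_{j\in N_d}$ through a relaxed network and cut the outputs into consecutive groups of $2^d$. Discard the last group if it is incomplete, and append the group averages to the list.

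The list has some length $\Lambda\le V(N)/\rho$. Pass it through another relaxed network, and let $\ell_t$ be the sum of the first $\Lambda-t$ outputs. The resulting system has the stated size.

For (a), sort exactly. The list entries lie in $[0,x_0]$ and sum to at least $x_0(V(S)/\rho-D-1)$. Thus $\ell_t$ is nonnegative and at least this sum minus $tx_0$.

For (b), select from the list the copies of $x_j$ for $j\in P$ and, for each $d$, the first $\lfloor|P\cap N_d|/2^d\rfloor$ averages. The selected entries sum to at most $\sum_{j\in P}v_jx_j/\rho$, and their number $k'$ is at least $V(P)/\rho-D-1$. Take $t=\Lambda-k'$. ∎

**Theorem 4.3 (Upper Bound)** *If $n\ge2$, $V(N)\le1$ and $0<\epsilon<1$, then there is an $\epsilon$-accurate formulation of size $O(n\epsilon^{-2/3}\log^2n)$.*

*Proof:* If $\epsilon<n^{-3/2}$, then the Pair System suffices. Otherwise, let $q=2^J$ and $\rho=2/q^3$, where $J$ is the smallest positive integer with $\rho(4J+2D+5)\le\epsilon$. Then $J=O(\log n)$ and $q^3=O(\epsilon^{-1}\log n)$.

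To the system in Lemma 4.2, add variables $\mu_c$, $p_{ic}$, $\pi_i$, $o_i$ and the constraints

$$\begin{aligned}
&0\le p_{ic}\le\mu_c&&\forall\, i,c,\\
&\sum_c(f_{tc}-g_{tc})\,p_{ic}=t\,x_i-\pi_i&&\forall\, i,\ t\le\Lambda,\\
&\sum_cg_{tc}\,\mu_c\le\ell_t+(4J+D+3)\,x_0&&\forall\, t\le\Lambda,\\
&0\le o_i\le x_i+\rho\,(\pi_i+x_0)&&\forall\, i.
\end{aligned}\tag{Hashed System}$$

The size is $O(nJq^2+n\log^2n+Jq^3)$, which is $O(n\epsilon^{-2/3}\log^2n)$ because $\epsilon^{-1/3}\le n$. The equations for one product involve only $O(Jq^2)$ variables, so after redundant equations are removed, their number obeys the same bound.

First, we represent an assortment $S$. Take the solution in Lemma 4.2(a), let $s=\lfloor V(S)/\rho\rfloor$, and set

$$\mu_c=x_0\psi_c(s),\qquad p_{ic}=x_i\psi_c(s),\qquad\pi_i=s\,x_i.$$

The first constraint holds since $0\le x_i\le x_0$. The second and third follow from Lemmas 4.1 and 4.2(a). The fourth holds for $o_i=o_i(S)=x_i(1+V(S))$.

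Second, consider any solution and any product $i$. The first three constraints give

$$\pi_i\le tx_i+\sum_cg_{tc}\mu_c\le tx_i+\ell_t+(4J+D+3)x_0\qquad\forall\, t\le\Lambda.$$

Choose $t$ by Lemma 4.2(b) with $P=\{j:x_j<x_i\}$. Using $x_i\le x_0\le1$, we get

$$o_i\le x_i+V(N\setminus P)\,x_i+\sum_{j\in P}v_jx_j+\rho(4J+2D+5)\le O_i(\boldsymbol x)+\epsilon.\qquad∎$$

Every $\epsilon$-accurate formulation projects onto the $n$-dimensional polytope $\mathcal X$, so its size exceeds $n$. Together with the Pair System, Theorems 3.1 and 4.3 thus show that for $V(N)\le1$ and $0<\epsilon<1$, the worst-case minimum size is $n\min\{n,\epsilon^{-2/3}\}$, up to factors polylogarithmic in $n$.

## 5. Optimality of the Quadratic Size

A revenue formulation sees only the total sales of each product, so the inequalities in Section 3 are not available for it. We use a different instance and a different argument.

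For $n\ge3$, let $L=\lfloor(n-1)/2\rfloor$, $K=n-1-L$, $E=2KL+K$, $\delta=n^{-8}$ and $\tau=\delta^{2E}$. Table 1 lists the products. Each parameter is a rational number with $O(n^2\log n)$ bits.

| Product | Preference weight | Independent demand probability |
|---|---|---|
| anchor | $1$ | $\tau^2$ |
| $a_h$, $h\in[L]$ | $\tau$ | $\tau\,\delta^{2Kh}$ |
| $b_l$, $l\in[K]$ | $\delta^l$ | $\tau^2$ |

**Table 1** The instance for Theorem 5.1.

**Theorem 5.1 (Quadratic Lower Bound)** *For the instance in Table 1 and any $\lambda\in(0,1]$, every revenue formulation has size at least $n(n-2)/48$.*

The model depends on $\lambda$ only through $\lambda\boldsymbol\theta$, so for $\lambda>1$ the theorem holds after dividing $\boldsymbol\theta$ by $\lambda$. The proof uses two lemmas. The first gives revenues under which the loss from an assortment measures its disagreement with a prescribed order.

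Given an order $\sigma$ of the products and an assortment $S$, an *inversion* is a pair $(k,l)$ such that $k$ precedes $l$, $k\notin S$ and $l\in S$. Let $I(\sigma,S)$ be the sum of $v_k\theta_l+v_l\theta_k$ over the inversions. Write $\mathsf{Rev}(S)=\sum_ir_i\phi_i(S)$.

**Lemma 5.2 (Revenues for an Order)** *In the setting of Theorem 5.1, for each order $\sigma$ that starts with the anchor, there are revenues for which the optimal expected revenue is one and every $S$ containing the anchor satisfies*

$$\lambda I(\sigma,S)/9\ \le\ 1-\mathsf{Rev}(S)\ \le\ \lambda I(\sigma,S).$$

*Proof:* Number the products in the order $\sigma$. Let $d_l=\lambda\theta_l$ and $W_l=1+\sum_{k\le l}v_k$. We have $v_1=1$, $V(N)\le2$ and $d_l\le v_l/8$. With $C_l=1-\sum_{k<l}r_kd_k$, define

$$r_1=\frac{W_1}{v_1+d_1W_1},\qquad r_l=\frac{C_l\,v_l}{v_l+d_lW_l}\quad(l\ge2).$$

Since $0<r_1\le2$ and $\sum_ld_l\le1/4$, induction gives $C_l\in[1/2,1]$ and $r_l\in[1/3,1]$ for $l\ge2$.

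Let $w$ be the indicator vector of $S$. Expanding, and using $-w_kw_l=(1-w_k)w_l-w_l$ for $k<l$, we find that $(1+V(S))(1-\mathsf{Rev}(S))$ equals

$$1+\sum_lw_l\big[v_lC_l-r_l(v_l+d_lW_l)\big]+\sum_{k<l}(v_kr_ld_l+v_lr_kd_k)(1-w_k)w_l.$$

The bracket is $-1$ for $l=1$ and zero otherwise. Thus the expression is nonnegative, and it vanishes at $S=\{1\}$. If $w_1=1$, then only the sum over inversions remains, and the bounds follow from $1\le1+V(S)\le3$. ∎

The second lemma concerns a binary tree. Its *leaves* are the strings in $\{0,1\}^L$, and its *nodes* are the shorter strings. Two distinct leaves *split* at their longest common prefix. Given a set of marked nodes, a set of leaves is *thin* if no two of its members split at a marked node.

**Lemma 5.3 (Thin Sets)** *For each marked node $\nu$, let $U_\nu$ and $W_\nu$ be thin sets of leaves that extend $\nu0$ and $\nu1$, respectively. For every nonnegative function $f$ on the leaves, with $\|f\|^2=2^{-L}\sum_wf(w)^2$,*

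$$\sum_{\nu\text{ marked}}2^{-|\nu|}\ \frac{|U_\nu|}{2^{L-|\nu|-1}}\ \frac{\sum_{w\in W_\nu}f(w)}{2^{L-|\nu|-1}}\ \le\ 4\|f\|.$$

*Proof:* For a node or leaf $\nu$, let $F(\nu)$ be $2^{|\nu|-L}$ times the largest sum of $f$ over a thin set of leaves extending $\nu$. At every node, $F(\nu)\le\frac12(F(\nu0)+F(\nu1))$. At a marked node, $F(\nu)\le\frac12\max\{F(\nu0),F(\nu1)\}$.

It follows that $\Gamma(\nu)=\frac12(F(\nu0)^2+F(\nu1)^2)-F(\nu)^2$ is nonnegative, and that it is at least $\frac14\max\{F(\nu0),F(\nu1)\}^2$ at a marked node. The sum $\sum_\nu2^{-|\nu|}\Gamma(\nu)$ telescopes to at most $\|f\|^2$, so

$$\sum_{\nu\text{ marked}}2^{-|\nu|}\max\{F(\nu0),F(\nu1)\}^2\le4\|f\|^2.$$

Apply this bound to $f$ and to the constant function one, and use the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 5.1:**

Consider a revenue formulation of size $m$, where we may assume that $m<n^2/9$. We define tests with total mass $LK$, color them with $m$ colors, and show that each color has mass at most $12$.

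*Tests.* A test is a tuple $t=(u,w,R,j)$ with the following parts. The leaves $u$ and $w$ first differ at some position $i$, where $u_i=0$ and $w_i=1$. The set $R$ is a subset of $[K]$, and $j\in[K]\setminus R$.

The test has mass $2^{-(i-1)}\,4^{-(L-i)}\,2^{-(K-1)}$, so the tests with given $i$ and $j$ have total mass one. Its assortment $S_t$ contains the anchor, the $a_h$ with $w_h=1$, and the $b_l$ with $l\in R$. Its order $\sigma_t$ lists the following groups, each by increasing index:

$$\text{anchor};\quad\{a_h:u_h=1\};\quad\{b_l:l\in R\cup\{j\}\};\quad a_i;\quad\text{the remaining }b_l;\quad\text{the remaining }a_h.$$

For tests $t$ and $t'=(u',w',R',j')$, let $e(t,t')$ be the smallest value of $2Kh+l$ such that $a_h$ and $b_l$ form an inversion of $(\sigma_t,S_{t'})$, in either order. It is $\infty$ if there is no such pair. For $h\ne i$, product $a_h$ can be in such an inversion only if $u_h\ne w'_h$.

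An inversion between $a_h$ and $b_l$ costs between $\tau\delta^{2Kh+l}$ and twice that amount. Any other inversion costs at most $2\tau\delta^{2E}$. Since $(b_j,a_i)$ is an inversion of $(\sigma_t,S_t)$, we have

$$I(\sigma_t,S_t)\ge\tau\delta^{2Ki+j},\qquad I(\sigma_t,S_{t'})\le n^2\tau\,\delta^{\min\{e(t,t'),\,2E\}}.\tag{4}$$

*Colors.* Let $M(t,t')$ be $1-\mathsf{Rev}(S_{t'})$ under the revenues that Lemma 5.2 gives for $\sigma_t$. By Lemma 2.1, $M$ is a sum of $m$ terms. Color $t$ by a term that contributes at least $M(t,t)/m$ to $M(t,t)$.

A term has rank at most one, so two tests of the same color satisfy

$$M(t,t')\,M(t',t)\ge M(t,t)\,M(t',t')/m^2.$$

Combine this inequality with Lemma 5.2 and (4). Since $81m^2n^4<1/\delta$ and the exponents are integers, we get

$$\min\{e(t,t'),2E\}+\min\{e(t',t),2E\}\le2K(i+i')+j+j'.$$

The right side is at most $2E$ and both summands on the left are positive. Thus, tests of the same color satisfy

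$$e(t,t')+e(t',t)\le2K(i+i')+j+j'.\tag{5}$$

In the rest of the proof, we consider only the tests of one fixed color. Let $\mathcal D(w,R)$ be the set of $j$ such that $(u,w,R,j)$ has this color for some $u$.

*Tests with the same $w$.* Suppose that $w=w'$. Then no $a_h$ with $h<i$ is inverted with any $b_l$, and $a_i$ is inverted with $b_l$ exactly when $l\in(R\cup\{j\})\setminus R'$. With the convention $\min\varnothing=2K$, inequality (5) gives

$$\min\big((R\cup\{j\})\setminus R'\big)+\min\big((R'\cup\{j'\})\setminus R\big)\le j+j'.\tag{6}$$

For each $R$ with $\mathcal D(w,R)\ne\varnothing$, form the sets $R\cup T$, where $T$ is a subset of $\mathcal D(w,R)$ that omits its smallest element. We claim that different $R$ give different sets.

Suppose that $R\cup T=R'\cup T'$ with $R\ne R'$. Let $j'$ be the smallest element of the symmetric difference of $R$ and $R'$. By symmetry, assume that $j'\in R\setminus R'$, so $j'\in T'\subseteq\mathcal D(w,R')$. Let $j=\min\mathcal D(w,R)$.

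The first minimum in (6) is at least $\min\{j,j'\}$. The second is over $R'\setminus R\subseteq T$, whose elements exceed both $j$ and $j'$, so it is larger than $\max\{j,j'\}$. This contradicts (6) and proves the claim.

By the claim, $\sum_R2^{|\mathcal D(w,R)|-1}\le2^K$, where the sum is over the $R$ with nonempty $\mathcal D(w,R)$. Since $k^2\le\frac94\,2^{k-1}$ for all integers $k\ge1$, we obtain

$$2^{-K}\sum_R|\mathcal D(w,R)|^2\le\tfrac94\qquad\forall\, w.\tag{7}$$

*Tests with the same $R$.* Let $\kappa(u,w')$ be the first position at which $u$ and $w'$ differ, or $\infty$ if they are equal. If $R=R'$ and $w'_i=0$, then $a_i$ is inverted with no $b_l$. Hence $e(t,t')\ge2K\kappa(u,w')+1$ whenever $R=R'$, and (5) gives

$$\kappa(u,w')+\kappa(u',w)\le i+i'.\tag{8}$$

Fix $R$. Mark a node $\nu$ if the leaves $u$ and $w$ of some test with this $R$ split at $\nu$. Let $U_\nu$ and $W_\nu$ collect the leaves $u$ and $w$ of these tests. We claim that both sets are thin.

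Suppose that two members of $U_\nu$ split at a marked node $\nu'$. One of them, say $u$, extends $\nu'1$. Take a test at $\nu$ with this $u$ and any test at $\nu'$. Then $\kappa(u,w')>i'$, while $\kappa(u',w)\ge i$ because both leaves extend $\nu$. This contradicts (8). For $W_\nu$, the same argument applies to the member that extends $\nu'0$.

*Counting.* Apply Lemma 5.3 with $f_R(w)=|\mathcal D(w,R)|$. The tests of our color with a given $R$ have mass at most $2^{1-K}\cdot4\|f_R\|$. By the Cauchy–Schwarz inequality and (7), the color has total mass at most

$$8\cdot2^{-K}\sum_R\|f_R\|\le8\Big(2^{-K}\sum_R\|f_R\|^2\Big)^{1/2}\le12.$$

Therefore, $m\ge LK/12\ge n(n-2)/48$. ∎

## 6. Conclusions

Each of the two demand models has a formulation of linear size, but their mixture requires quadratic size in the worst case. The compact LP of Cao et al. (2020) can thus be shrunk by at most a constant factor if it is to remain exact for all instances. When the preference weights sum to at most one and each offer probability may be overstated by $\epsilon$, the worst-case size is $n\min\{n,\epsilon^{-2/3}\}$, up to polylogarithmic factors.

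These results leave several questions unresolved. Theorem 3.1 concerns accuracy for each product and segment, and does not cover formulations that approximate only the optimal revenue. Theorem 5.1 uses parameters on widely separated scales, so it does not exclude smaller revenue formulations for data of low precision. Lastly, the Hashed System has large constants, and we have not tested it computationally.
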